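\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
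\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\allowdisplaybreaks

\title{Componentwise accuracy for monotone CVaR-based variational
inequalities: sample complexity polylogarithmic in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone variational inequalities (VI) on compact convex sets
whose $n$ components are the conditional value-at-risk (CVaR), at level
$\alpha$, of random costs in $[0,1]$. We seek a point where the
optimality condition holds within $\epsilon$ in every component. In a
routing game, no traveler can then gain more than $2\epsilon$ by changing
route. A sample is one observation of all $n$ costs at one point. Let the
set have $\ell_1$-diameter at most $D$ and the map be $L$-Lipschitz from
$\ell_1$ to $\ell_\infty$, with $LD\ge1$. We give a stochastic
approximation scheme that succeeds with probability at least $3/4$ using
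$\widetilde O(\ln n\,\ln^2(nLD)/(\alpha\epsilon^2))$ samples in
expectation, where the tilde hides powers of $\ln(\ln(nLD)/\epsilon)$.
The scheme needs no strong monotonicity, and on product sets it is
decentralized, given a shared random seed. We also prove that no
randomized algorithm improves this bound, up to factors of the hidden
kind, when $\epsilon\le1/400$, $LD\ge 2n$, and $n$ exceeds a fixed power
of $\ln(nLD)/\epsilon$. The hard instances are posed on a simplex with
linear side constraints. Thus, for fixed $\alpha$, fixed small $\epsilon$,
and $LD=2n$, the worst-case sample complexity is $(\ln n)^{3+o(1)}$.
\end{abstract}

\section{Introduction}
Equilibria of games with uncertain costs and risk-averse players can often
be written as solutions of a variational inequality (VI) in which each
component of the map is the conditional value-at-risk (CVaR) of a random
cost. Routing games are the main example, with one component for each
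path. When the cost distributions are unknown, the equilibrium has to be
learned from observations. Wardrop's equilibrium condition concerns every
traveler, so a faithful approximation should leave nobody with a much
better route. Merely checking this property at a given flow takes a number
of observations that is logarithmic in the number of paths. We ask how
many more are needed to \emph{find} such a flow. For monotone maps, we
show that the answer is essentially the square of a logarithm, and that
over general polytopes this factor cannot be avoided.

\subsubsection*{Literature review}
Verbree and Cherukuri~\cite{VC20,VC22} introduced stochastic approximation
(SA) for CVaR-based VIs and proved asymptotic convergence under strict
monotonicity. Their main obstacle is the bias of the empirical CVaR. Under
strong monotonicity, \cite{VC20} shows that order $n/(\alpha\epsilon^4)$
samples \emph{per iteration} bring the limit within Euclidean distance
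$\epsilon$ of the solution. Finite-time guarantees are left open there.
Sample average approximation is studied in~\cite{AC22}, and learning in
strongly monotone CVaR games in~\cite{WSZJ24}.

For unbiased estimators, stochastic mirror-prox~\cite{JNT11} depends only
logarithmically on the dimension of a simplex. It bounds the weak gap,
which is an aggregate quantity. Likewise, the routing dynamics
of~\cite{BEL10,FRV10} give guarantees on average or for all but a fraction
of the traffic. Closest to our work are methods that make the residual
small by recursive regularization~\cite{AZ18,CL24,JLZ26}. For monotone
VIs, Ji, Lan, and Zhu~\cite{JLZ26} reach Euclidean residual $\epsilon$
with order $LD/\epsilon+\sigma^2\epsilon^{-2}\ln^3(LD/\epsilon)$ samples,
up to doubly logarithmic factors. There $L$ and $D$ are Euclidean, and
$\sigma^2$ is the total variance, which can grow linearly with $n$. The
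lower bound of~\cite{FSSSSW19} has one logarithm in place of three. Those
works allow unbounded maps and use the Euclidean norm, so our results do
not contain theirs. Small gradients in other norms are studied
in~\cite{DG24} for deterministic convex minimization.

We borrow several tools. These are the transportation formula for monotone
maps~\cite{BSS99}, the hyperbolic entropy~\cite{GHS20}, the averaging of
both iterates and map values~\cite{NS15}, and randomized multilevel
estimation~\cite{BG15}, applied to CVaR minimization in~\cite{LCDS20}. Our
lower bound builds on the maximum-type functions of~\cite{NY83} and on a
partition norm similar to the one in~\cite{MS90}.

\subsubsection*{Statement of Contributions}
We consider monotone continuous maps and costs in $[0,1]$, and we measure
the residual in the maximum norm. Our first contribution is an SA scheme,
the \emph{replay algorithm}. Its Lyapunov function contains the covariance
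between past iterates and their costs. Revisiting a random past iterate
makes the first-order drift of this function cancel, up to the bias of the
estimator. Our second contribution is a finite-time bound for CVaR-based
VIs (Theorem~\ref{th:upper}). For Lipschitz maps, the \emph{total} number
of samples is polylogarithmic in the dimension, the Lipschitz constant,
and the diameter. Each estimate uses at most $4/\alpha$ samples in
expectation, whatever the accuracy. Our third contribution is a lower
bound for all randomized algorithms (Theorem~\ref{th:lower}). When the
dimension and the Lipschitz constant are large, the two bounds identify
the worst-case sample complexity over polytopes in the unit simplex as
\[
  \frac{\ln n\,\ln^2L}{\alpha\epsilon^2},
\]
up to powers of $\ln(\ln(nL)/\epsilon)$; see Corollary~\ref{co:tight} for
the precise range. The upper bound applies to all routing games that meet
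our assumptions. The lower bound uses side constraints, and we do not
claim it for routing games without them.

\subsubsection*{Organization}
Section~\ref{sec:prelim} collects two preliminary facts, and
Section~\ref{sec:problem} states the problem. Section~\ref{sec:algorithm}
presents and analyzes the algorithm. Section~\ref{sec:lower} proves the
lower bound, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $[N]:=\{1,\dots,N\}$ and $[x]_+:=\max(x,0)$. The Euclidean inner
product is $\ip{\cdot}{\cdot}$, the $\ell_p$-norm is $\norm{\cdot}_p$, and
$\mathbf 1$ is the vector of ones. For a closed convex set $\HH$, the
Euclidean projection is $\Pi_\HH$, and the normal cone at $h\in\HH$ is
\[
 \NN_\HH(h):=\{\nu\mid\ip{\nu}{y-h}\le0\text{ for all }y\in\HH\}.
\]
All constants in $O(\cdot)$ are absolute.

\subsection{Variational inequalities, monotonicity, and residuals}
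Let $\HH\subset\real^n$ be nonempty, compact, and convex, and let
$F:\HH\to\real^n$ be continuous. A point $h^*\in\HH$ solves $\VI(F,\HH)$
if $-F(h^*)\in\NN_\HH(h^*)$. Thus the \emph{componentwise residual}
\[
  \res(h):=\min_{\nu\in\NN_\HH(h)}\norm{F(h)+\nu}_\infty
\]
vanishes exactly at the solutions. The map $F$ is \emph{monotone} if
$\ip{F(h)-F(y)}{h-y}\ge0$ on $\HH$. We call it \emph{$L$-Lipschitz} if
$\norm{F(h)-F(y)}_\infty\le L\norm{h-y}_1$ on $\HH$. The next fact is the
transportation formula of~\cite{BSS99}.

\begin{lemma}\longthmtitle{Averages of a monotone map}\label{le:cov}
Let $F$ be monotone and let $\pi$ be a finitely supported probability
measure on $\HH$. Put $c:=\int h\,d\pi$, $\bar F:=\int F\,d\pi$, and
$Q:=\int\ip{F(h)-\bar F}{h-c}\,d\pi$. Then $Q\ge0$ and
\[
  \ip{F(y)-\bar F}{y-c}\ge-Q\quad\text{for all }y\in\HH .
\]
\end{lemma}
\begin{proof}
The integral of $\ip{F(y)-F(h)}{y-h}\ge0$ with respect to $h$ equals
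$\ip{F(y)-\bar F}{y-c}+Q$. Taking $y=c$ gives $Q\ge0$.
\end{proof}

\subsection{Conditional Value-at-Risk}
For $\alpha\in(0,1]$, let
$\CVaR_\alpha[Z]:=\inf_t\{t+\alpha^{-1}\Eb[Z-t]_+\}$. Suppose that
$Z\in[0,1]$ and put $S(z):=\Pb(Z>z)$. The infimum may then be restricted
to $t\in[0,1]$, where the objective is
$\int_0^t1\,dz+\int_t^1S(z)/\alpha\,dz$. As $S$ is nonincreasing,
\begin{equation}\label{eq:cvar}
  \CVaR_\alpha[Z]=\int_0^1\min\{1,S(z)/\alpha\}\,dz .
\end{equation}
The estimate $\widehat{\CVaR}{}^N_\alpha[Z]$ is the CVaR of the empirical
distribution of $N$ independent copies of $Z$.

\begin{lemma}\longthmtitle{Error of the empirical CVaR}\label{le:mse}
If $Z\in[0,1]$, then
$\Eb\big(\widehat{\CVaR}{}^N_\alpha[Z]-\CVaR_\alpha[Z]\big)^2
\le1/(\alpha N)$.
\end{lemma}
\begin{proof}
Fix $z$, write $S=S(z)$, and let $\widehat S$ be its empirical version,
whose variance is at most $S/N$. If $S\le\alpha$, the two integrands
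in~\eqref{eq:cvar} differ by at most $|\widehat S-S|/\alpha$. If
$S>\alpha$, they differ by $[1-\widehat S/\alpha]_+\le|\widehat S-S|/S$.
In both cases the mean squared difference is at most $1/(\alpha N)$.
Jensen's inequality completes the proof.
\end{proof}

\section{Problem statement and motivating example}\label{sec:problem}
Let $u$ be a random variable and let $C(h,u)\in[0,1]^n$ be a measurable
cost vector, defined for $h\in\HH$. Set
\begin{equation}\label{eq:F}
  F_i(h):=\CVaR_\alpha[C_i(h,u)],\qquad i\in[n].
\end{equation}
Throughout, $\HH$ is a nonempty compact convex set of $\ell_1$-diameter at
most $D>0$, and $F$ is monotone and continuous. We call $\rho\in(0,D]$ a
\emph{continuity radius for $\eta>0$} if
\[
  \norm{h-y}_1\le\rho\ \Longrightarrow\ \norm{F(h)-F(y)}_\infty\le\eta .
\]
Such a radius always exists. For $L$-Lipschitz maps one may take
$\rho=\min\{D,\eta/L\}$.

An algorithm knows $\HH$, $\alpha$, and a continuity radius or a Lipschitz
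constant. It knows neither $C$ nor the law of $u$. It takes a
\emph{sample} by choosing $h\in\HH$ and observing the vector $C(h,u)$ for
a new independent copy of $u$. Its choices may be adaptive and randomized.
The goal is to output $\widehat h\in\HH$ with
$\res(\widehat h)\le\epsilon$. We count samples and not arithmetic
operations.

\subsubsection*{CVaR-based routing games~\cite{VC20}}
Each origin-destination (OD) pair $w\in\WW$ has a set $\PP_w$ of paths and
a demand $d_w>0$. There are $n$ paths in total, and
\[
 \HH=\Big\{h\ge0\ \Big|\ \sum_{p\in\PP_w}h_p=d_w
 \text{ for all }w\in\WW\Big\}.
\]
Here $C_p(h,u)$ is the cost of path $p$, and $D=2\sum_wd_w$ is admissible.
Let $p,q\in\PP_w$ with $h_p>0$. Moving flow from $p$ to $q$ is feasible,
so $\nu_q\le\nu_p$ for all $\nu\in\NN_\HH(h)$. Hence
$\res(h)\le\epsilon$ implies
\begin{equation}\label{eq:wardrop}
 \CVaR_\alpha[C_p(h,u)]\le\CVaR_\alpha[C_q(h,u)]+2\epsilon .
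\end{equation}
This is Wardrop's condition, up to $2\epsilon$, for every used path of
every OD-pair, however small its share of the traffic.

\section{Stochastic approximation algorithm for solving $\VI(F,\HH)$}
\label{sec:algorithm}
We first work with a general estimator of $F$. A call at $h\in\HH$ returns
a random vector $G(h)$, generated with new independent randomness, such
that
\begin{equation}\label{eq:oracle}
 |\Eb G_i(h)-F_i(h)|\le\delta,\quad \Eb G_i(h)^2\le\sigma^2
\end{equation}
for all $i\in[n]$. The components of $G(h)$ may be dependent.

\subsection{Replay algorithm}
Fix $\eta\in(0,\sigma]$, a continuity radius $\rho$ for $\eta$, and
$\zeta\in(0,1)$. Define
\begin{equation}\label{eq:parameters}
\begin{gathered}
 \ell:=\ln\frac{6n}{\zeta},\qquad
 J:=3\ell+\ln\frac{D\sigma}{\eta\rho},\\
 K:=\Big\lceil\frac{5\ell J^2\sigma^2}{\eta^2}\Big\rceil,\qquad
 \gamma:=\frac JK,\qquad \tau:=\frac\eta\ell .
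\end{gathered}
\end{equation}
Note that $J\ge1$ and $\gamma<1$. Let $\widetilde G$ be $G$ with each
component clipped to $[-\tau/(2\gamma),\tau/(2\gamma)]$, and put
\[
 \phi(x):=x\arsinh x-\sqrt{1+x^2},\quad
 r^k:=\frac{D\sigma}{\tau}(1-\gamma)^k .
\]

The algorithm maintains a probability measure $\pi^k$ on past points, its
mean $c^k\in\HH$, and a score $s^k\in\real^n$. Initially, $\pi^0$ is the
point mass at an arbitrary $c^0\in\HH$, and $s^0$ is the average of $K$
calls of $\widetilde G(c^0)$. For $k=0,\dots,K-1$, compute
\begin{equation}\label{eq:h}
 h^k=\mathop{\rm argmin}_{h\in\HH}\Big\{\ip{s^k}{h}
 +\tau r^k\sum_{i=1}^n\phi\Big(\frac{h_i-c^k_i}{r^k}\Big)\Big\},
\end{equation}
draw a past point $y^k\sim\pi^k$, and update
\begin{equation}\label{eq:update}
\begin{split}
 s^{k+1}&=s^k+\gamma\big(\widetilde G(h^k)-\widetilde G(y^k)\big),\\
 \pi^{k+1}&=(1-\gamma)\pi^k+\gamma\,(\text{point mass at }h^k),\\
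 c^{k+1}&=(1-\gamma)c^k+\gamma h^k .
\end{split}
\end{equation}
Both calls in~\eqref{eq:update} are new; the one at $y^k$ is the
\emph{replay}. Finally, let $g$ be the average of $K$ calls of
$\widetilde G(c^K)$ and output
\begin{equation}\label{eq:output}
 \widehat h\in\mathop{\rm argmin}_{h\in\HH}
 \big\{\ip{g}{h-c^K}+13\eta\norm{h-c^K}_1\big\}.
\end{equation}
The following result does not use the form~\eqref{eq:F} of $F$.

\begin{proposition}\longthmtitle{Accuracy of the replay algorithm}
\label{pr:replay}
Let $F$ be monotone and continuous, and let $G$ satisfy~\eqref{eq:oracle}
with $\delta\le\eta/(2J)$. The
algorithm~\eqref{eq:parameters}--\eqref{eq:output} makes $4K$ calls, and
$\res(\widehat h)\le17\eta$ with probability at least $1-\zeta$.
\end{proposition}
\begin{proof}
Put $a:=K\gamma^2\sigma^2/\tau^2$, so that $a\le\ell/5$. Let
$\widetilde F(h):=\Eb\widetilde G(h)$. Since $[|x|-B]_+\le x^2/(4B)$ for
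$B>0$,
\begin{equation}\label{eq:bias}
 \norm{\widetilde F(h)-F(h)}_\infty\le\delta+\frac{\gamma\sigma^2}{2\tau}
 =\delta+\frac{a\tau}{2J}\le\frac{3\eta}{5J}=:\delta' .
\end{equation}
Let $\Eb_k$ denote expectation given everything that precedes the draw of
$y^k$. The increment $\Delta^k:=s^{k+1}-s^k$ satisfies
\begin{equation}\label{eq:increment}
\begin{gathered}
 |\Delta^k_i|\le\tau,\qquad \Eb_k(\Delta_i^k)^2\le4\gamma^2\sigma^2,\\
 \Eb_k\Delta^k=\gamma\Big(\widetilde F(h^k)
 -\int\widetilde F\,d\pi^k\Big).
\end{gathered}
\end{equation}
We proceed in four steps.

\emph{Step 1: the Lyapunov function.}
Define $h^K$ by~\eqref{eq:h} as well. Let
$\Phi(v):=\sum_i\cosh(v_i/\tau)$ and
\[
 v_i^k:=\tau\arsinh\frac{c_i^k-h_i^k}{r^k},\qquad \nu^k:=v^k-s^k .
\]
As $\phi'=\arsinh$, the optimality condition for~\eqref{eq:h} and the
definition of $v^k$ give
\begin{equation}\label{eq:optimality}
 \nu^k\in\NN_\HH(h^k),\qquad \nabla\Phi(v^k)=\frac{c^k-h^k}{\tau r^k}.
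\end{equation}
Let $\bar F^k$ and $Q^k$ be the quantities of Lemma~\ref{le:cov} for
$\pi^k$, and put $R^k:=\ip{\nu^k}{h^k-c^k}$. Both $Q^k$ and $R^k$ are
nonnegative. Define
\[
 V^k:=\Phi(v^k)+\frac{R^k+Q^k}{\tau r^k}.
\]
Convexity of $\Phi$ and~\eqref{eq:optimality} show that, for all
$\nu\in\real^n$,
\begin{equation}\label{eq:dual}
 \Phi(v^k)+\frac{R^k}{\tau r^k}
 \le\Phi(s^k+\nu)+\frac{\ip{\nu}{h^k-c^k}}{\tau r^k}.
\end{equation}
For $k=0$ and $\nu=-s^0$, this gives $V^0\le n+\norm{s^0}_\infty/\sigma$,
because $Q^0=0$. Since $\Eb|s_i^0|\le\sigma$, we get $\Eb V^0\le2n$.

\emph{Step 2: the drift.}
As $\nu^k$ is normal to $\HH$ at $h^k$,
\[
 \ip{\nu^k}{h^{k+1}-c^{k+1}}\le\ip{\nu^k}{h^k-c^{k+1}}=(1-\gamma)R^k .
\]
Expanding the covariance of the mixture $\pi^{k+1}$ gives
\[
 Q^{k+1}=(1-\gamma)\big(Q^k+\gamma\ip{F(h^k)-\bar F^k}{h^k-c^k}\big).
\]
Apply~\eqref{eq:dual} at time $k+1$ with $\nu=\nu^k$. The factors
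$1-\gamma$ cancel against $r^{k+1}=(1-\gamma)r^k$,
and~\eqref{eq:optimality} yields
\begin{equation}\label{eq:drift}
\begin{split}
 V^{k+1}-V^k\le{}&\Phi(v^k+\Delta^k)-\Phi(v^k)\\
 &-\gamma\ip{\nabla\Phi(v^k)}{F(h^k)-\bar F^k}.
\end{split}
\end{equation}
For $|t|\le1$ we have $e^{\pm t}\le1\pm t+t^2$, and therefore
\[
 \cosh(x+t)\le\cosh x+t\sinh x+t^2\cosh x .
\]
Insert this in~\eqref{eq:drift} and take expectations.
By~\eqref{eq:bias} and~\eqref{eq:increment}, each component of
$\Eb_k\Delta^k-\gamma(F(h^k)-\bar F^k)$ is at most $2\gamma\delta'$ in
absolute value. Using $|\sinh|\le\cosh$ and $\Phi(v^k)\le V^k$, we obtain
\[
 \Eb_kV^{k+1}\le\Big(1+\frac{4\gamma^2\sigma^2}{\tau^2}
 +\frac{2\gamma\delta'}{\tau}\Big)V^k .
\]
Thus $\Eb V^K\le2n\exp(4a+6\ell/5)\le2ne^{2\ell}$. By Markov's inequality,
with probability at least $1-\zeta/3$,
\begin{equation}\label{eq:event1}
 V^K\le e^{3\ell}.
\end{equation}

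\emph{Step 3: the estimation errors.}
If $|X|\le1$, then $\Eb e^{X-\Eb X}\le e^{\Eb X^2}$.
By~\eqref{eq:update} and~\eqref{eq:increment}, the vector
$\xi:=s^K-\int\widetilde F\,d\pi^K$ equals
\[
 s^0-\widetilde F(c^0)+\sum_{k=0}^{K-1}(\Delta^k-\Eb_k\Delta^k).
\]
We apply the exponential bound conditionally to the $K$ terms
$\pm\widetilde G_i(c^0)/(K\tau)$ and the $K$ terms $\pm\Delta_i^k/\tau$.
Since $1/K\le\gamma$, this gives
$\Eb e^{\pm\xi_i/\tau}\le e^{5a}\le e^\ell$. Consequently,
\[
 \Pb(\norm\xi_\infty>2\eta)\le2ne^{-\ell}=\zeta/3 .
\]
The same bound holds for $g-\widetilde F(c^K)$. Together
with~\eqref{eq:bias}, we have, with probability at least $1-2\zeta/3$,
\begin{equation}\label{eq:event2}
 \norm{s^K-\bar F^K}_\infty\le3\eta,\quad
 \norm{g-F(c^K)}_\infty\le3\eta .
\end{equation}

\emph{Step 4: the output.}
Assume~\eqref{eq:event1} and~\eqref{eq:event2}, and write $c=c^K$. Then
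$\norm{v^K}_\infty\le\tau(3\ell+\ln2)\le4\eta$, and so
$\norm{\bar F^K+\nu^K}_\infty\le7\eta$. Moreover,
\[
 R^K+Q^K\le D\sigma e^{-J}e^{3\ell}=\eta\rho .
\]
For $y\in\HH$ we have $\ip{\nu^K}{y-c}\le R^K$. Lemma~\ref{le:cov}
therefore gives
\[
 \ip{F(y)}{y-c}\ge-7\eta\norm{y-c}_1-\eta\rho .
\]
If $\norm{y-c}_1=\rho$, then $\norm{g-F(y)}_\infty\le4\eta$, and hence
$\ip{g}{y-c}\ge-12\eta\rho$. The objective in~\eqref{eq:output} is
positive at every such $y$. It is convex and vanishes at $c$, so
$\norm{\widehat h-c}_1<\rho$. By optimality of $\widehat h$, some
$\nu\in\NN_\HH(\widehat h)$ satisfies $\norm{g+\nu}_\infty\le13\eta$.
Since $\norm{g-F(\widehat h)}_\infty\le4\eta$, the result follows.
\end{proof}

\begin{remark}\longthmtitle{Role of the replay}
A moving average would subtract $s^k$ in~\eqref{eq:update} in place of
$\widetilde G(y^k)$. The error in $s^k$ is correlated with
$\nabla\Phi(v^k)$, so it would leave a first-order term in the drift. The
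replay provides a new estimate of $\bar F^k$ and removes this term. The
noise then enters only through its variance, which is why $K$ grows as
$J^2$. \oprocend
\end{remark}

\begin{remark}\longthmtitle{Decentralized implementation}\label{re:local}
If $\HH$ is a product set, then~\eqref{eq:h} and~\eqref{eq:output} split
over its factors. In a routing game, \eqref{eq:h} reads
\[
 h_p^k=\big[c_p^k-r^k\sinh\big((s_p^k-t_w)/\tau\big)\big]_+,
 \quad p\in\PP_w,
\]
with the scalar $t_w$ chosen to meet the demand. Each OD-pair needs only
the costs of its own paths. The pairs share the parameters and a random
seed, which selects the times to be replayed and the batch sizes
introduced below. They exchange no observations. \oprocend
\end{remark}

\subsection{Estimation error, sample sizes, and accuracy}
Let $\Fhat^N(h)$ be the vector of empirical CVaRs of the first $N$ samples
of a batch taken at $h$. We reduce its bias by randomizing the batch size,
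as in~\cite{BG15,LCDS20}. Put $N_j:=2^j\lceil1/\alpha\rceil$ and fix an
integer $q\ge1$. Choose $j\in[q]$ with probability $2^{-j}/q$, and $j=0$
with the remaining probability. Take $N_j$ samples and return
\begin{equation}\label{eq:multilevel}
 G(h):=\Fhat^{N_0}(h)+q2^j\big(\Fhat^{N_j}(h)-\Fhat^{N_{j-1}}(h)\big),
\end{equation}
where the second term is omitted if $j=0$.

\begin{lemma}\longthmtitle{Bias, second moment, and batch size}
\label{le:multilevel}
The estimator~\eqref{eq:multilevel} satisfies~\eqref{eq:oracle} with
$\delta=2^{-q/2}$ and $\sigma=4q$. It uses at most $4/\alpha$ samples in
expectation.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:mse}, the root mean square error of $\Fhat_i^{N_j}(h)$ is
at most $2^{-j/2}$. The expectation of~\eqref{eq:multilevel} telescopes to
$\Eb\Fhat^{N_q}(h)$, which gives the bias. Each component of the second
term has second moment at most
$\sum_{j=1}^qq2^j(1+\sqrt2)^22^{-j}\le6q^2$. The first term lies in
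$[0,1]^n$, and $1+\sqrt6\,q\le4q$. Finally, the expected batch size is at
most $N_0+\sum_{j=1}^q2^{-j}N_j/q=2N_0\le4/\alpha$.
\end{proof}

\begin{theorem}\longthmtitle{Upper bound on the sample complexity}
\label{th:upper}
Let $F$ in~\eqref{eq:F} be monotone and continuous, with costs in $[0,1]$.
Let $\epsilon,\zeta\in(0,1)$, let $\rho$ be a continuity radius for
$\epsilon/17$, and put $\kappa:=6nD/(\zeta\epsilon\rho)$. For a suitable
$q$, the replay algorithm with the estimator~\eqref{eq:multilevel} returns
$\widehat h$ with $\res(\widehat h)\le\epsilon$ with probability at least
$1-\zeta$. The expected total number of samples is
\[
 O\Big(\frac{\ln(6n/\zeta)\,\ln^2\kappa}{\alpha\epsilon^2}\,
 \ln^2\frac{\ln\kappa}{\epsilon}\Big).
\]
\end{theorem}
\begin{proof}
Take $\eta=\epsilon/17$ and $\sigma=4q$. Then $J=J_0+\ln(4q)$, where
$J_0:=3\ell+\ln(D/(\eta\rho))=O(\ln\kappa)$. Let $q$ be the least positive
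integer with $2^{q/2}\ge2(J_0+\ln(4q))/\eta$. Then
$q=O(\ln(\epsilon^{-1}\ln\kappa))$ and $J=O(\ln\kappa)$. By
Lemma~\ref{le:multilevel}, Proposition~\ref{pr:replay} applies. The
expected number of samples is at most $16K/\alpha$, and
$K=O(\ell J^2q^2/\epsilon^2)$.
\end{proof}

\begin{remark}\longthmtitle{Fixed batches and strong monotonicity}
One may also use $G=\Fhat^N$ with a fixed $N$, as in~\cite{VC20}. Then
$\sigma=1$, and Lemma~\ref{le:mse} shows that
$N=O(\ln^2\kappa/(\alpha\epsilon^2))$ suffices in
Proposition~\ref{pr:replay}. To compare with the criterion
of~\cite{VC20}, suppose that $F$ is strongly monotone with constant $c_F$
in the Euclidean norm. Then
$c_F\norm{h-h^*}_2^2\le\ip{F(h)+\nu}{h-h^*}$ for $\nu\in\NN_\HH(h)$, so
$\norm{h-h^*}_2\le\sqrt n\,\res(h)/c_F$. For Lipschitz $F$ and small
$\epsilon$, Theorem~\ref{th:upper} thus reaches distance $\epsilon$ with
$n/(\alpha c_F^2\epsilon^2)$ samples in total, up to logarithmic
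factors. \oprocend
\end{remark}

\begin{remark}\longthmtitle{Finite monotone games}
Consider a risk-neutral finite game with $n$ actions in total and costs in
$[0,1]$. Let $F$ map a mixed profile to the expected costs of all actions,
and suppose that $F$ is monotone. Here $L=1$ and $D=2n$ are admissible.
The costs against one sampled pure profile satisfy~\eqref{eq:oracle} with
$\delta=0$ and $\sigma=1$. By Proposition~\ref{pr:replay} and
Remark~\ref{re:local}, decentralized play for
$O(\epsilon^{-2}\ln(6n/\zeta)\ln^2(6n/(\zeta\epsilon)))$ rounds yields,
with probability at least $1-\zeta$, a profile in which every action used
by any player is within $2\epsilon$ of a best response. \oprocend
\end{remark}

\section{Lower bound on the number of samples}\label{sec:lower}
We now show that the factors $\ln n$, $\ln^2L$, $1/\alpha$, and
$1/\epsilon^2$ are needed together. Let $\Sigma_n$ be the unit simplex in
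$\real^n$. Rescaling $h$ preserves the residual and the product $LD$, so
we work with subsets of $\Sigma_n$ and $D=2$.

\begin{theorem}\longthmtitle{Lower bound on the sample complexity}
\label{th:lower}
Let $\alpha\in(0,1]$, $0<\epsilon\le1/400$, and $n,L\ge2$. Put
$\Gamma:=\ln(nL)/\epsilon$, and assume that $n\ge\Gamma^9$ and
$L\ge\Gamma^{43}$. There is a polytope $\HH\subset\Sigma_n$ with the
following property. Suppose that a randomized algorithm returns
$\widehat h$ with $\res(\widehat h)\le\epsilon$ with probability at least
$3/4$ whenever the costs lie in $[0,1]$ and $F$ is monotone and
$L$-Lipschitz. Then, on some such instance, its expected number of samples
is at least
\[
 c_0\,\frac{\ln n\,\ln^2L}{\alpha\epsilon^2\ln^3\Gamma},
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

The hard instance consists of $m$ levels on rapidly decreasing scales,
each with $M$ hidden numbers. A query that discovers a new number switches
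off all finer levels, so the numbers must be found one at a time. The
residuals of the unfinished levels add up in a common component of $F$.
We set
\begin{gather*}
 m:=\Big\lfloor\frac{\ln L}{43\ln\Gamma}\Big\rfloor,\qquad
 p:=\Big\lfloor\frac{\ln n}{9\ln\Gamma}\Big\rfloor,\\
 M:=\Big\lceil\frac{mp}{(200\epsilon)^2}\Big\rceil,\quad
 d:=mM,\quad r_j:=\Gamma^{-30j}.
\end{gather*}
The assumptions give $\Gamma\ge1/\epsilon\ge400$ and
$1\le m,p\le\epsilon\Gamma$. It follows that
\begin{equation}\label{eq:sizes}
\begin{gathered}
 4mp\le M<\frac{2mp}{(200\epsilon)^2},\\
 6m\le\Gamma,\qquad M\le\Gamma^2,\qquad 4d\le\Gamma^3 .
\end{gathered}
\end{equation}

\subsection{Construction of the instance}
Let $H$ consist of the first $d$ rows of a Hadamard matrix whose order is
a power of two in $[d,2d)$. Choose integers
$0\le t_0\le\dots\le t_p\le d$. On each interval $(t_{k-1},t_k]$, copy the
corresponding entries of some column of $H$ or of $-H$, and put zeros
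outside $(t_0,t_p]$. At most $(d+1)^{p+1}(4d)^p\le\Gamma^{9p}\le n$
vectors arise in this way. Let $A\in\{0,\pm1\}^{d\times n}$ have all of
them as columns, with repetitions if needed. Put
$\norm z_A:=\norm{A^\top z}_\infty$.

\begin{lemma}\longthmtitle{Properties of the norm}\label{le:norm}
Setting the entries of $z\in\real^d$ outside an interval to zero does not
increase $\norm z_A$. Moreover,
\[
 \norm z_2\le\norm z_A\le\norm z_1,\qquad
 \norm z_A\ge\sqrt{p/(2d)}\,\norm z_1 .
\]
\end{lemma}
\begin{proof}
The set of columns is closed under restriction to an interval, and all
entries lie in $[-1,1]$. This proves the first claim and the upper bound.
The rows of $H$ are orthogonal with entries $\pm1$, so
$\norm{H^\top z}_\infty\ge\norm z_2$. Choosing the best signed column on
each interval gives $\norm z_A\ge\sum_I\norm{z_I}_2$ for every partition
of $[d]$ into at most $p$ intervals $I$. Take first a single interval, and
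then intervals of length at most $\lceil d/p\rceil\le2d/p$.
\end{proof}

Split $x\in\real^d$ into consecutive blocks $x_1,\dots,x_m\in\real^M$,
called \emph{levels}. A block is padded with zeros when its $A$-norm is
taken. We write $x[t]$ for a single coordinate, $t\in[d]$. Define the
polytopes
\begin{align*}
 \KK_j&:=\{z_j\mid\norm{z_j}_A\le1\},\\
 \XX_j&:=\{x_j\mid\ip{z_j}{x_j}\le r_j\text{ for all }z_j\in\KK_j\},\\
 \HH&:=\{h\in\Sigma_n\mid Ah\in\XX\},\quad
 \XX:=\XX_1\times\dots\times\XX_m .
\end{align*}
The set $\HH$ is nonempty because $A$ has a zero column. By
Lemma~\ref{le:norm}, $\KK_j$ contains the unit $\ell_1$-ball $B_1$, so
$\norm{x_j}_\infty\le r_j$ on $\XX_j$.

The hidden vector $b\in\real^d$ has independent coordinates, and those in
level $j$ are uniform on $[-r_j/(4M),r_j/(4M)]$. Let
$\chi(t):=\min\{1,[2-8t]_+\}$, which equals $1$ for $t\le1/8$ and $0$ for
$t\ge1/4$. For $x\in\XX$, define
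\begin{align*}
 y_j&:=\Gamma^9(x_j-b_j)/r_j, & \lambda_j&:=\Pi_{B_1}(y_j),\\
 \mu_j&:=\Pi_{\KK_j}(x_j/r_j), & \Lambda_j&:=\lambda_j+\mu_j,\\
 \theta_j&:=\chi(\norm{\Lambda_{<j}}_A), &
 W_j(x)&:=\theta_j\Lambda_j+\Gamma^{-4}x_j/r_j .
\end{align*}
Here $\Lambda_{<j}$ consists of the first $j-1$ blocks of $\Lambda$,
padded with zeros. By Lemma~\ref{le:norm},
$1=\theta_1\ge\dots\ge\theta_m\ge0$. Finally, let
\begin{equation}\label{eq:hard}
 F(h):=\tfrac12\mathbf 1+\tfrac16A^\top W(Ah),\quad C(h,u):=uF(h),
\end{equation}
where $u=1$ with probability $\alpha$ and $u=0$ otherwise.

\begin{lemma}\longthmtitle{Admissibility of the instance}\label{le:valid}
For every $b$, the map $F$ in~\eqref{eq:hard} takes values in $[0,1]^n$,
satisfies~\eqref{eq:F}, and is monotone and $L$-Lipschitz on $\HH$.
\end{lemma}
\begin{proof}
With $\theta_{m+1}:=0$, we have
\[
 (\theta_j\Lambda_j)_{j\in[m]}
 =\sum_{j=1}^m(\theta_j-\theta_{j+1})\Lambda_{<j+1}.
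\]
This is a convex combination. Each term with positive weight has
$\norm{\Lambda_{<j}}_A<1/4$, and always $\norm{\Lambda_j}_A\le2$. Also,
\begin{equation}\label{eq:ridge}
 \norm{(\Gamma^{-4}x_j/r_j)_{j\in[m]}}_1\le d\Gamma^{-4}\le\epsilon .
\end{equation}
Thus $\norm{W(x)}_A\le3$ and $F(h)\in[0,1]^n$. Now~\eqref{eq:F} follows
from~\eqref{eq:cvar}.

Take $x,x'\in\XX$, and mark the quantities at $x'$ by primes. Projections
are monotone and nonexpansive. Hence $\Lambda_j$ is a monotone function of
$x_j$, and $\sqrt M\le\Gamma$ gives
\begin{equation}\label{eq:lipschitz}
\begin{split}
 \norm{\Lambda_j-\Lambda_j'}_A&\le2\Gamma^{10}\norm{x_j-x_j'}_2/r_j,\\
 |\theta_j-\theta_j'|&\le16\Gamma^{10}
 \sum\nolimits_{i<j}\norm{x_i-x_i'}_2/r_i .
\end{split}
\end{equation}
Write $\theta_j\Lambda_j-\theta_j'\Lambda_j'
=\theta_j(\Lambda_j-\Lambda_j')+(\theta_j-\theta_j')\Lambda_j'$ and put
$a_j:=\norm{x_j-x_j'}_2/\sqrt{r_j}$. Since $\norm{\Lambda_j'}_2\le2$,
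\begin{align*}
 &\ip{W(x)-W(x')}{x-x'}\\
 &\quad\ge\Gamma^{-4}\sum_ja_j^2
 -32\Gamma^{10}\sum_{i<j}\Gamma^{-15(j-i)}a_ia_j\\
 &\quad\ge(\Gamma^{-4}-64\Gamma^{-5})\sum_ja_j^2\ge0 .
\end{align*}
So $W$ and $F$ are monotone. If $x=Ah$ and $x'=Ah'$, then
$\norm{x-x'}_\infty\le\norm{h-h'}_1$ and
$\norm{x_j-x_j'}_2\le\Gamma\norm{h-h'}_1$. Summing~\eqref{eq:lipschitz}
over the levels gives
\[
 \norm{W(x)-W(x')}_A\le36m^2\Gamma^{11}\norm{h-h'}_1/r_m .
\]
The constant is at most $\Gamma^{13+30m}\le\Gamma^{43m}\le L$.
\end{proof}

\begin{lemma}\longthmtitle{Residual of a single level}\label{le:level}
For $x_j\in\XX_j$ and $\nu_j\in\NN_{\XX_j}(x_j)$, the following hold:
\begin{enumerate}
\item[(a)] if $\norm{\Lambda_j+\nu_j}_A<1/2$, then $\nu_j=0$;
\item[(b)] if $\norm{\lambda_j}_\infty=1$, then
$\norm{\Lambda_j}_A\ge1/4$;
\item[(c)] if $\norm{y_j}_\infty\ge1$, then $\norm{\Lambda_j}_1\ge1/2$.
\end{enumerate}
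\end{lemma}
\begin{proof}
Let $\KK$ be a closed convex subset of the Euclidean unit ball with
$0\in\KK$, and let $v=\Pi_\KK(y)$. From $\ip{y-v}{z-v}\le0$ and
$\ip{v}{z-v}\le\norm z_2^2/4$ for $z\in\KK$, we obtain
\begin{equation}\label{eq:projection}
 \ip vy\ge\norm v_2^2,\qquad
 \ip vy\ge\max_{z\in\KK}\ip zy-\tfrac14 .
\end{equation}
This applies to both $B_1$ and $\KK_j$. In particular,
$\ip{\lambda_j}{x_j}\ge\ip{\lambda_j}{b_j}\ge-r_j/4$. Also
$\ip{\nu_j}{x_j}\ge0$, since $0\in\XX_j$. The definition of $\XX_j$ then
gives
\begin{equation}\label{eq:mu}
 \ip{\mu_j}{x_j/r_j}\le\norm{\Lambda_j+\nu_j}_A+\tfrac14 .
\end{equation}

If $\nu_j\ne0$, then $x_j$ is on the boundary of $\XX_j$.
By~\eqref{eq:projection}, the left side of~\eqref{eq:mu} is then at least
$3/4$. This proves~(a).

If $\norm{\Lambda_j}_A<1/4$, then~\eqref{eq:projection} and~\eqref{eq:mu}
with $\nu_j=0$ give $\norm{\mu_j}_2^2<1/2$. Hence
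$\norm{\lambda_j}_2<1/4+1/\sqrt2<1$, which proves~(b).

For (c), note that $\norm{b_j/r_j}_1\le1/4$, so $b_j/r_j$ is fixed by
$\Pi_{\KK_j}$. Monotonicity of the projection yields
$\ip{\mu_j}{y_j}\ge\ip{b_j/r_j}{y_j}\ge-\norm{y_j}_\infty/4$.
By~\eqref{eq:projection}, $\ip{\lambda_j}{y_j}\ge\norm{y_j}_\infty-1/4$.
Therefore $\ip{\Lambda_j}{y_j}\ge\norm{y_j}_\infty/2$, and (c) follows.
\end{proof}

\subsection{Counting queries and samples}
We first bound the number of exact evaluations of $F$.

\begin{lemma}\longthmtitle{Hardness with exact evaluations}\label{le:query}
Let a deterministic algorithm evaluate $F$ at $T\le d/2$ adaptively chosen
points of $\HH$. With probability at least $1-1/\Gamma$ over $b$, the last
point has residual greater than $\epsilon$.
\end{lemma}
\begin{proof}
Recall that
$\lambda[t]=\operatorname{sgn}(y[t])\big[|y[t]|-\beta_j\big]_+$ for $t$ in
level $j$, where $\beta_j\ge0$ is the least value for which
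$\norm{\lambda_j}_1\le1$. Let $Y_t$ be the maximum of $|y[t']|$ over the
other coordinates $t'$ of that level. A query has a \emph{tie} at $t$ if
$\big||y[t]|-Y_t\big|<1$. Without a tie at $t$, there are two cases:
\begin{equation}\label{eq:cases}
\begin{split}
 &|y[t]|\ge Y_t+1,\ \text{and }\lambda_j
   \text{ is }\pm\text{ the $t$-th unit vector};\\
 &|y[t]|\le Y_t-1,\ \text{and }\lambda[t]=0,\ \norm{y_j}_\infty\ge1 .
\end{split}
\end{equation}
A query \emph{exposes} $t$ if $\theta_j\lambda[t]\ne0$.

\emph{Step 1: early ties are unlikely.}
Define $F^t$ in the same way as $F$, but with $y[t]$ replaced by zero.
This map does not depend on $b[t]$. It agrees with $F$ at every query that
does not expose $t$. Indeed, if $\lambda[t]=0$, then $\lambda$ is
unchanged. If $\theta_j=0$, then $\theta_j,\dots,\theta_m$ vanish for both
maps, and the earlier levels are unchanged.

Run the algorithm with $F^t$ in place of $F$. The queries of this run, and
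their values of $Y_t$, are independent of $b[t]$. Given the other
coordinates of $b$, the true value of $y[t]$ at each of these queries is
uniform on an interval of length $\Gamma^9/(2M)$. A tie at $t$ therefore
has probability at most $8M\Gamma^{-9}$. The two runs make the same
queries up to and including the first one that exposes $t$. Take a union
bound over $t$ and the queries. By~\eqref{eq:sizes}, outside an event of
probability $4Md^2\Gamma^{-9}\le1/\Gamma$, no query of the true run has a
tie at a coordinate that earlier queries left unexposed. Assume this from
now on.

\emph{Step 2: each query exposes at most one new coordinate.}
Consider the smallest $j$ such that the query exposes a new coordinate in
level $j$. The first case of~\eqref{eq:cases} holds there, so no other
coordinate of this level is exposed. By Lemmas~\ref{le:level}(b)
and~\ref{le:norm}, $\theta_i=0$ for all $i>j$. This proves the claim.
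Hence at most $mM/2$ coordinates are ever exposed, and at least $m/2$
levels contain a coordinate that is never exposed.

\emph{Step 3: the residual at the last query.}
Suppose that the last query $h$ has $\res(h)\le\epsilon$, and put $x=Ah$.
The sets are polyhedral, so
$\NN_\HH(h)=\NN_{\Sigma_n}(h)+A^\top\NN_\XX(x)$. Thus there are
$\nu\in\NN_\XX(x)$ and $\nu'\in\NN_{\Sigma_n}(h)$ such that $z:=W(x)+\nu$
satisfies
\[
 \norm{\tfrac12\mathbf 1+\tfrac16A^\top z+\nu'}_\infty\le\epsilon .
\]
Pairing this vector with $h-h'$ gives $\ip{z}{x-Ah'}\le12\epsilon$ for all
$h'\in\Sigma_n$. The set of columns of $A$ is symmetric, so
$\norm z_A+\ip zx\le12\epsilon$. Further,
$|\ip zx|\le\sum_jr_j\norm{z_j}_A\le\norm z_A/2$. Hence
$\norm z_A\le24\epsilon$, and by~\eqref{eq:ridge},
\begin{equation}\label{eq:small}
 \norm{(\theta_j\Lambda_j+\nu_j)_{j\in[m]}}_A\le25\epsilon<1/8 .
\end{equation}
We claim that $\theta_j=1$ and $\nu_j=0$ for every $j$. If this holds for
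the levels before $j$, then restricting~\eqref{eq:small} to those levels
gives $\theta_j=1$. Restricting it to level $j$ and using
Lemma~\ref{le:level}(a) then gives $\nu_j=0$. The claim follows by
induction, and so $\norm\Lambda_A\le25\epsilon$.

As all $\theta_j$ equal one, a coordinate that is never exposed falls
under the second case of~\eqref{eq:cases}. By Step~2 and
Lemma~\ref{le:level}(c), $\norm\Lambda_1\ge m/4$. Now Lemma~\ref{le:norm}
and~\eqref{eq:sizes} give
\[
 \norm\Lambda_A\ge\frac m4\sqrt{\frac{p}{2d}}
 =\sqrt{\frac{mp}{32M}}>25\epsilon ,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $T:=\lfloor d/2\rfloor\ge d/3$. By Lemma~\ref{le:valid}, the algorithm
succeeds with probability at least $3/4$ on each
instance~\eqref{eq:hard}. Suppose that it takes at most $T/(4\alpha)$
samples in expectation on each of them. The decision to take a sample
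precedes the corresponding draw of $u$. So the expected number of samples
with $u=1$ is at most $T/4$. By Markov's inequality, with probability at
least $1/2$, the algorithm succeeds and takes at most $T-1$ such samples.

Now draw $b$ at random. Condition on the internal randomness of the
algorithm and on the sequence of values of $u$, which are independent of
$b$. A sample with $u=0$ returns zero and requires no evaluation of $F$.
Count the output as one more query, and stop after $T$ queries. This
yields a deterministic algorithm as in Lemma~\ref{le:query}. The event
above thus has probability at most $1/\Gamma<1/2$, a contradiction.

Hence some instance requires more than
\[
 \frac{d}{12\alpha}\ge\frac{m^2p}{12\alpha(200\epsilon)^2}
\]
samples in expectation. Since $m\ge\ln L/(86\ln\Gamma)$ and
$p\ge\ln n/(18\ln\Gamma)$, the result follows.
\end{proof}

Let $S^*(n,L,\alpha,\epsilon)$ be the infimum of the worst-case expected
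number of samples among algorithms that achieve
$\res(\widehat h)\le\epsilon$ with probability at least $3/4$. The worst
case is over polytopes $\HH\subset\Sigma_n$ and costs in $[0,1]$ for which
$F$ is monotone and $L$-Lipschitz.

\begin{corollary}\longthmtitle{Sample complexity}\label{co:tight}
Let $\alpha\in(0,1]$, $0<\epsilon\le1/400$, $n\ge2$, and
$L\ge n\ge\Gamma^{43}$, where $\Gamma=\ln(nL)/\epsilon$. Then, for
absolute constants $c_0,c_1>0$,
\[
 \frac{c_0}{\ln^3\Gamma}\le
 \frac{\alpha\epsilon^2\,S^*(n,L,\alpha,\epsilon)}{\ln n\,\ln^2L}
 \le c_1\ln^2\Gamma .
\]
In particular, for such fixed $\alpha$ and $\epsilon$,
$S^*(n,n,\alpha,\epsilon)=(\ln n)^{3+o(1)}$ as $n\to\infty$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, apply
Theorem~\ref{th:upper} with $D=2$, $\zeta=1/4$, and
$\rho=\epsilon/(17L)$. Since $n\le L$ and $1/\epsilon\le L$, we have
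$\ln\kappa=O(\ln L)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have shown that a monotone, Lipschitz CVaR-based VI with bounded costs
can be solved to a prescribed accuracy in every component with a number of
samples polylogarithmic in the dimension, the diameter, and the Lipschitz
constant. In routing games the scheme is decentralized, and its
guarantee~\eqref{eq:wardrop} covers every traveler. Over general
polytopes, the bound is optimal in the range of Corollary~\ref{co:tight},
up to a factor $O(\ln^5\Gamma)$.

Two questions remain open. Our hard instances rely on side constraints, so
a smaller power of the logarithm may be possible on products of simplices.
Also, a sample reveals the costs of all paths, and we do not know the
complexity when only the costs of used paths are observed.

\end{document}
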